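\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Transaction Fee Mechanism Design Without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roughgarden proved that Ethereum's EIP-1559 fee mechanism is incentive-compatible for myopic miners (MMIC) and resists off-chain agreements (is OCA-proof). Absent overbidding, it is also dominant-strategy incentive-compatible (DSIC) whenever the demand at the current price fits in one block.

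We prove a converse. Fix finitely many transactions, each with a valuation that ranges over an interval starting at zero. If a mechanism has all three properties on this domain, then the transactions whose valuations can exceed their cost of entry must fit in one block. The mechanism may be randomized and may treat every transaction differently, and the block constraint may be any downward-closed family. If the mechanism is deterministic, its OCA-proof outcome must be that of posted prices whose proceeds, net of the miner's costs, are burned.

We assume that every included transaction takes up space, that the miner can fake any transaction absent from the mempool, and that the strategy witnessing OCA-proofness uses only bids that the dominant strategy also uses. The last assumption is automatic for truthful mechanisms with unrestricted valuations, and none of the three can be dropped. Our result strengthens the impossibility theorem of Chung, Roughgarden, and Shi, which assumes symmetry, unbounded valuations, and arbitrarily many users.
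\end{abstract}

\section{Introduction}

A block has room for only so many transactions, and a blockchain's \emph{transaction fee mechanism (TFM)} decides which ones get in and what they pay. Roughgarden~\cite{R21} asked for three guarantees. Each user should have a dominant bidding strategy (DSIC). The miner should want to assemble the intended block, without fake transactions (MMIC). Finally, some individually rational bidding strategy should leave the miner and users nothing to gain from an off-chain agreement (OCA-proofness).

Chung, Roughgarden, and Shi~\cite{CRS24} showed that, with finite blocks, a truthful and weakly symmetric TFM with all three properties never confirms anything. Their theorem leaves three matters open.
\begin{enumerate}
\item[(1)] Weak symmetry lets a mechanism use a transaction's identity only to break ties. A protocol, however, can read senders and contents, and can reserve space or set prices accordingly. Without symmetry the theorem is false, since a mechanism could serve only a short fixed list of transactions. Can asymmetry achieve anything more?

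\item[(2)] The theorem says that a mechanism fails somewhere among all possible mempools and valuations. It does not rule out a design that withstands mild congestion, or bounded valuations.

\item[(3)] The theorem does not describe the mechanisms that work when there is no congestion.
\end{enumerate}
This paper therefore asks a more specific question: for a given set of transactions and a given range of valuations, when can the three guarantees be had together, and by which mechanisms?

\subsection*{EIP-1559}

Our benchmark is the mechanism of EIP-1559. It burns a base fee~$r$ per unit of size and passes the rest of each included bid to the miner, who has a marginal cost~$\mu$. The main results of~\cite{R21} (Corollaries~5.3 and~5.14 and Theorem~5.7) show that it is always MMIC and OCA-proof. They also show that, absent overbidding, it is DSIC when
\begin{equation}\label{eq:fit}
\sum_{t\,:\,v_t\ge r+\mu}s_t\le C,
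\end{equation}
where $s_t$ and $v_t$ are the size and per-size valuation of transaction~$t$, and $C$ is the maximum block size.

Under the assumptions stated below, we show that condition~\eqref{eq:fit} is necessary, and that it is necessary for every mechanism willing to confirm a lone transaction at a burn of at most~$r$ per unit of size. For example, suppose that a block holds $k$ unit-size transactions. The 1559 mechanism has all three properties with $k$ users. With $k+1$ users every such mechanism fails, even if the valuations exceed $r+\mu$ by an arbitrarily small amount.

\subsection*{Paper Structure}

Section~\ref{s:prelim} sets up the model. It allows randomization, unequal sizes, and arbitrary downward-closed block constraints. A block may include unconfirmed transactions, but these take up space like any other.

Section~\ref{s:ic} restricts the three guarantees to a \emph{market}, meaning a finite set of transactions with valuations $v_t\in[0,h_t)$. The miner may fake any transaction that is absent from the mempool. We call a TFM \emph{fully incentive-compatible (FIC)} in a market if the guarantees hold there with \emph{aligned} strategies, meaning that every bid of the OCA-proof strategy is also used by the users' equilibrium strategy. Section~\ref{s:mechs} describes three mechanisms that serve as examples.

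Section~\ref{s:results} proves the results. The main one, Theorem~\ref{t:main}, says that if a TFM is FIC in a market, then the transactions that can afford their cost of entry fit together in one block. No other condition on the entry costs is needed, beyond their covering~$\mu$. Corollary~\ref{c:1559} is the converse to the EIP-1559 guarantee described above. Corollary~\ref{c:list} answers~(1): a TFM that is FIC in every unbounded market can serve only a fixed list of transactions that fit together. Theorem~\ref{t:unique} answers~(3) for deterministic FIC mechanisms, whose OCA-proof outcomes are always those of burned posted prices. Section~\ref{ss:assumptions} shows that our assumptions are needed, and Section~\ref{s:disc} discusses what remains open.

\subsection*{Related Work}

\paragraph{Impossibility results.}
Roughgarden~\cite{R21} conjectured that no TFM always has all three properties. Chung and Shi~\cite{CS23} proved an impossibility for a different notion, side-contract-proofness, and introduced the distinction between included and confirmed transactions that we use.

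The closest work is that of Chung, Roughgarden, and Shi~\cite{CRS24}. For randomized, weakly symmetric mechanisms with finite blocks, they prove the conjecture in two cases: when the mechanism is truthful, and when one strategy witnesses both DSIC and OCA-proofness. Alignment is a common generalization of these two hypotheses. They also give a non-truthful mechanism that has all three properties, and the two-lane mechanism in Section~\ref{s:mechs} adapts their idea.

Independently, Gafni and Yaish~\cite{GY24} proved the conjecture for deterministic truthful mechanisms with a single slot, using only coalitions of the miner and one user. An appendix of their paper characterizes the non-anonymous mechanisms in that setting. This is the nearest precedent for Corollary~\ref{c:list} and Theorem~\ref{t:unique}. Weak symmetry is still assumed in recent impossibility results, such as those of Zhang, Park, and Wu~\cite{ZPW26}.

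\paragraph{Characterizations of posted prices.}
Gafni~\cite{G25} derives fully burned posted prices, for unlimited blocks, from user incentive compatibility and resistance to two-user side contracts. Ganesh, Thomas, and Weinberg~\cite{GTW26} connect posted prices to off-chain influence proofness. Shinozaki~\cite{S24} studies them in connection with shill bidding by the seller of identical objects. These papers impose requirements different from ours.

\paragraph{Techniques.}
That a losing fake bid can raise second-price payments is classical, and it underlies the deterministic arguments in~\cite{CRS24,GY24}. Without symmetry, it is unclear which transactions compete with one another, or at what valuations. We find a profile at which all of them compete at once, using a standard fixed-point argument in the style of Knaster, Kuratowski, and Mazurkiewicz~\cite{KKM29}. The main new step, Proposition~\ref{p:none}, shows that no FIC mechanism has such a profile. The basic facts about convex functions that we use are in~\cite{Roc70}.

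\section{Preliminaries}\label{s:prelim}

\subsection{Transactions and Blocks}

We consider a single block and hold the history of the chain fixed. A transaction~$t$ has a size $s_t>0$ and may have other public attributes. Its creator has a private valuation $v_t\ge0$ per unit of size and attaches a bid $b_t\ge0$. Different transactions have different creators. A \emph{mempool} is a finite set of transactions with bids.

Certain finite sets of transactions are \emph{feasible}. We assume that singletons are feasible and that subsets of feasible sets are feasible. The main example is the \emph{capacity constraint} $\sum_t s_t\le C$. Limits on several resources, and conflicts between transactions, are also allowed.

A \emph{block} is a feasible set of transactions with their bids, possibly with an ordering or other data chosen by the miner. The protocol may declare some nonempty blocks invalid, and ``block'' will always mean a valid one. The miner incurs a cost $\mu\ge0$ per unit of included size.

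\subsection{Mechanisms}

\begin{definition}[Transaction Fee Mechanism]
A TFM has two parts, either of which may be randomized. Its \emph{allocation rule} recommends, for each mempool, a block drawn from that mempool. Its \emph{on-chain rules} determine, from the block alone, which included transactions are confirmed and what nonnegative amounts each included transaction burns and pays to the miner.
\end{definition}

The mechanisms of~\cite{R21} are the deterministic ones that confirm everything they include. We summarize a block~$B$ by three quantities:
\begin{itemize}
\item $y_t(B)\in[0,s_t]$ is $s_t$ times the probability that $t$ is confirmed;
\item $\pi_t(B)\ge0$ is the expected total charge to~$t$, including its burn;
\item $\ell(B)\ge0$, the \emph{loss}, is the expected total burn plus $\mu\sum_{t\in B}s_t$.
\end{itemize}
For $t\notin B$ we have $y_t(B)=\pi_t(B)=0$, and the empty block has loss~$0$. All expectations are assumed finite.

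\subsection{Markets and Entry Costs}

\begin{definition}[Market]
A \emph{market} $(T,h)$ consists of a finite set~$T$ of transactions and bounds $h_t\in(0,\infty]$. Its set of valuation profiles is $V=\prod_{t\in T}[0,h_t)$.
\end{definition}

We write $(a,v_{-t})$ for the profile~$v$ with its $t$-th coordinate replaced by~$a$, and $e_t$ for the $t$-th unit vector. A \emph{$T$-block} is a block made of transactions from~$T$, with arbitrary bids.

\begin{definition}[Entry Cost and Potential Demand]
Given a TFM and a market, the \emph{entry cost} of $t\in T$ is
\[
r_t=\inf\{\ell(B)/y_t(B): B\text{ is a $T$-block with }y_t(B)>0\}\in[\mu,\infty].
\]
The \emph{potential demand} is the set $D=\{t\in T:r_t<h_t\}$.
\end{definition}

Entry costs give every TFM an analog of the price $r+\mu$ in~\eqref{eq:fit}.

\section{Incentive Compatibility in a Market}\label{s:ic}

\subsection{Users, Miners, and Off-Chain Agreements}

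The creator of~$t$ has utility $v_ty_t-\pi_t$. A TFM is DSIC if each creator has a strategy~$\beta_t$, mapping valuations to bids, that is optimal against all other bids when the miner follows the allocation rule.

If $M$ is the set of real transactions, the miner's utility is $\sum_{t\in M}\pi_t-\ell$. This is its fee revenue from real transactions, less its costs and the burns of its fake ones. As in~\cite{R21}, the protocol cannot tell fake transactions from real ones. Formally, the miner may create any transaction that is not in the mempool, with any bid. A TFM is MMIC if following the allocation rule, with no fakes, always maximizes the miner's expected utility.

The \emph{joint utility} of the miner and the creators of~$T$ is $v\cdot y-\ell$. An off-chain agreement chooses the bids, the block, and side payments, so it can divide any gain in joint utility among all parties. The supremum of what it can achieve is
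\begin{equation}\label{eq:W}
W(v)=\sup\{v\cdot y(B)-\ell(B):B\text{ is a $T$-block}\}.
\end{equation}
OCA-proofness thus requires individually rational strategies~$\sigma_t$ under which the allocation rule attains $W(v)$, for all $T$ and~$v$.

Formula~\eqref{eq:W} defines $W$ on all of $\R^T$. This function is finite, convex, Lipschitz, and nondecreasing, and $W(0)=0$. For $a\ge0$, we have $W(ae_t)>0$ if and only if $a>r_t$.

\subsection{Aligned Strategies}

\begin{definition}[Full Incentive Compatibility]\label{d:fic}
A TFM is \emph{fully incentive-compatible (FIC)} in a market $(T,h)$ if there are strategies $\beta_t,\sigma_t:[0,h_t)\to\R_{\ge0}$ such that the following hold for every $v\in V$.
\begin{itemize}
\item[(U)] In the mempool~$T$ with bids $\beta(v)$, every creator's bid is a best response.
\item[(M)] In every mempool $T'\subseteq T$ with bids $\sigma_t(v_t)$, following the allocation rule with no fakes is optimal for the miner.
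\item[(O)] In the mempool~$T$ with bids $\sigma(v)$, the expected joint utility is $W(v)$ and every creator has nonnegative expected utility.
\item[(A)] The strategies are \emph{aligned}: the range of $\sigma_t$ is contained in the range of~$\beta_t$, for every~$t$.
\end{itemize}
\end{definition}

Conditions (U), (M), and (O) are implied by DSIC, MMIC, and OCA-proofness, respectively. In particular, (U) asks only for an ex post Nash equilibrium. Condition~(A) holds whenever $\sigma=\beta$. It also holds whenever $\beta$ is truthful, provided that valuations are unbounded or $\sigma$ does not overbid. The strategies may differ across transactions, and they need not be continuous or monotone.

\section{The 1559, Posted-Price, and Two-Lane Mechanisms}\label{s:mechs}

All three mechanisms in this section are deterministic and confirm every included transaction.

\begin{definition}[1559 Mechanism~\cite{R21}]
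Fix a base fee $r\ge0$. An included transaction must bid at least~$r$. Per unit of size, it burns $r$ and pays $b_t-r$ to the miner. The allocation rule chooses a feasible set maximizing $\sum_t s_t(b_t-r-\mu)$, and it includes bids of exactly $r+\mu$ when there is room.
\end{definition}

Every entry cost in this mechanism equals $r+\mu$. The next mechanism is a version of the tipless mechanism of~\cite{R21} with a separate price for each transaction.

\begin{definition}[Burned Posted Prices]\label{d:posted}
Fix prices $r_t\in[\mu,\infty]$. A transaction is eligible for inclusion if $b_t\ge r_t$. If included, it pays $\mu$ to the miner and burns $r_t-\mu$, per unit of size. The allocation rule includes all eligible transactions if they form a feasible set, and otherwise includes any feasible subset of them.
\end{definition}

Here the entry costs are the prices~$r_t$. Our last example is used only to show that alignment matters. It follows the idea of~\cite[Section~6.1]{CRS24} of setting aside a range of bids for the OCA-proof strategy.

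\begin{definition}[Two-Lane Mechanism]
Fix $r\ge0$ and let $p=r+\mu$. Bids below~$p$ are ineligible, bids of at least $p+1$ form the \emph{first lane}, and bids in $[p,p+1)$ form the \emph{second lane}. Every included transaction burns $r$ and pays $\mu$ to the miner, per unit of size.

The allocation rule scans the first lane in a fixed, bid-independent order, adding each transaction that keeps the block feasible. Subject to feasibility, it then adds a set of second-lane transactions that maximizes $\sum_t s_t(b_t-p)/(p+1-b_t)$.
\end{definition}

\section{Main Results: When Is a TFM Fully Incentive-Compatible?}\label{s:results}

Table~\ref{tab} lists what full incentive compatibility forces. Each entry rests on the fact, proved in Section~\ref{ss:none}, that an FIC mechanism cannot have a certain kind of valuation profile.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}\hline
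Hypothesis & Conclusion & Result\\\hline
FIC in one market & potential demand is feasible & Thm.~\ref{t:main}\\
\quad and entry costs at most $r+\mu$ & the 1559 mechanism is FIC there & Cor.~\ref{c:1559}\\
FIC in all unbounded markets & only a fixed list can be served & Cor.~\ref{c:list}\\
FIC in one market, deterministic & posted-price outcomes under $\sigma$ & Thm.~\ref{t:unique}\\\hline
\end{tabular}
\caption{Consequences of Definition~\ref{d:fic}. None of them assumes symmetry.}\label{tab}
\end{table}

\subsection{Consequences of the Incentive Conditions}

Consider a TFM that is FIC in $(T,h)$. For $v\in V$, let $y(v)$, $\pi(v)$, and $\ell(v)$ denote the expected outcome for the mempool~$T$ with bids $\sigma(v)$. By~(A), we can choose functions $\rho_t:[0,h_t)\to[0,h_t)$ with $\sigma_t=\beta_t\circ\rho_t$.

\begin{lemma}[Basic Inequalities]\label{l:basic}
For all $v\in V$ and $t,j\in T$:
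\begin{itemize}
\item[(a)] $y(v)$ is a subgradient of $W$ at~$v$, and $\ell(v)=v\cdot y(v)-W(v)$.
\item[(b)] If $v_t=0$, then $\pi_t(v)=0$.
\item[(c)] For all $a,b\in(0,h_t)$,
\[
\rho_t(a)y_t(a,v_{-t})-\pi_t(a,v_{-t})\ge
\max\{0,\ \rho_t(a)y_t(b,v_{-t})-\pi_t(b,v_{-t})\}.
\]
Moreover, if $\rho_t(a)=\rho_t(b)$, then $y_t(a,v_{-t})=y_t(b,v_{-t})$.
\item[(d)] $\displaystyle\sum_{i\ne j}\pi_i(v)-\ell(v)\le\sum_{i\ne j}\pi_i(0,v_{-j})-\ell(0,v_{-j})$.
\end{itemize}
\end{lemma}

\begin{proof}
The outcome at~$v$ is an average over $T$-blocks, so $u\cdot y(v)-\ell(v)\le W(u)$ for all $u\in\R^T$. By~(O), equality holds at $u=v$. This proves~(a). Part~(b) follows from the individual rationality in~(O).

For~(c), apply (U) at the profile $\rho(a,v_{-t})\in V$, where the equilibrium bids are $\sigma(a,v_{-t})$. The creator of~$t$, with valuation $\rho_t(a)$, could instead bid $\sigma_t(b)$. It could also bid $\sigma_t(0)$ and, by~(b), pay nothing. This gives the inequality. If $\rho_t(a)=\rho_t(b)$, then $\sigma_t(a)=\sigma_t(b)$ and the two outcomes coincide.

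For~(d), let $m$ be the miner's utility under the allocation rule for the mempool $T\setminus\{j\}$ with bids $\sigma_i(v_i)$. Facing that mempool, the miner could fake~$j$ with the bid $\sigma_j(v_j)$ and then run the allocation rule. So the left-hand side is at most~$m$. Facing the mempool~$T$ with bids $\sigma(0,v_{-j})$, the miner could ignore~$j$ and earn~$m$. Since $\pi_j(0,v_{-j})=0$, the right-hand side is at least~$m$.
\end{proof}

Part~(a) implies that, for $0\le a<b<h_t$,
\begin{equation}\label{eq:slope}
y_t(a,v_{-t})\le\frac{W(b,v_{-t})-W(a,v_{-t})}{b-a}\le y_t(b,v_{-t}).
\end{equation}

\subsection{Congestion Creates Standoffs}

\begin{definition}[Standoff]
A transaction~$t$ is \emph{redundant} at~$v$ if $W(v)=W(0,v_{-t})$. A profile $v\in V$ is a \emph{standoff} if $W(v)>0$ and every transaction of~$T$ is redundant at~$v$.
\end{definition}

The simplest standoff consists of two identical valuable transactions and one slot. The next lemma finds a standoff when no two transactions are alike. It uses no incentive condition.

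\begin{lemma}[Existence of Standoffs]\label{l:exist}
If the potential demand~$D$ is infeasible, then $V$ contains a standoff.
\end{lemma}

\begin{proof}
Number the transactions of~$D$ as $1,\ldots,n$ and choose $z_t\in(r_t,h_t)$ for each. For $x$ in the probability simplex~$\Delta$ on~$D$, define $v(x)\in V$ by
\[
v_t(x)=z_t\cdot\frac{x_t}{\max_i x_i}\quad(t\in D),
\qquad v_t(x)=0\quad(t\notin D).
\]
Some $t\in D$ has $v_t(x)=z_t$, and so $W(v(x))\ge W(z_te_t)>0$. For $t\in D$, let
\[
g_t(x)=W(v(x))-W(0,v_{-t}(x)).
\]
These functions are continuous and nonnegative, and it suffices to find a common zero.

If $x_t=0$, then $g_t(x)=0$. Also, at every~$x$ some $g_t$ vanishes. Indeed, every block omits some $t\in D$, and its joint utility then does not depend on~$v_t$. Hence $W(v)\le\max_{t\in D}W(0,v_{-t})$ for all~$v$.

Suppose that there is no common zero. Then
\[
F_t(x)=\frac{g_{t+1}(x)}{\sum_i g_i(x)}\qquad(\text{indices modulo }n)
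\]
defines a continuous map from $\Delta$ to itself, which has a fixed point~$x$ by Brouwer's theorem. At this point, $g_t(x)=0$ implies $x_{t-1}=0$, which implies $g_{t-1}(x)=0$. Since one of the $g_t(x)$ vanishes, all of them do, a contradiction.
\end{proof}

\subsection{FIC Mechanisms Have No Standoffs}\label{ss:none}

The intuition is as follows. At a standoff every user is replaceable, so the users keep none of the surplus. A miner can reproduce that competition by faking a narrowly losing transaction. If this is not to be profitable, the users must keep no surplus without that transaction either, and so they must still be replaceable. Repeating the argument empties the mempool.

The proof must cope with arbitrary functions~$\rho_t$. The next lemma supplies the regularity that we need.

\begin{lemma}[Idle or Responsive]\label{l:dich}
Suppose that the TFM is FIC in $(T,h)$, and that $t$ is redundant at $v\in V$ with $v_t>0$. Then at least one of the following holds.
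\begin{itemize}
\item[(i)] \emph{($t$ is idle.)} The transaction~$t$ is redundant at every $w\in V$ with $w_t\le v_t$, and $\pi_t(w)=0$ whenever $w_t<v_t$.
\item[(ii)] \emph{($t$ is responsive.)} As $a\uparrow v_t$, the value $\rho_t(a)$ tends to a finite limit~$L_t$, and $\rho_t(a)<L_t$ for every $a\in(0,v_t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that there is an $a_0\in(0,v_t)$ such that $y_t(\cdot,w_{-t})$ is constant on $(a_0,v_t)$ for every $w\in V$. Fix $a\in(a_0,v_t)$. By~\eqref{eq:slope} and continuity, $W(\cdot,w_{-t})$ is affine on $[a,v_t]$ with slope $y_t(a,w_{-t})$. The supporting hyperplane given by $y(a,w_{-t})$ therefore touches $W$ at $(v_t,w_{-t})$ as well.

Thus the convex functions $W(a,\cdot)$ and $W(v_t,\cdot)$ share a subgradient at every point of $\prod_{i\ne t}[0,h_i)$. Along any segment in this box, they are Lipschitz and have equal derivatives almost everywhere. Their difference is therefore constant. It vanishes at $v_{-t}$, because $t$ is redundant at~$v$. Hence $W(a,w_{-t})=W(v_t,w_{-t})$ for all $w\in V$.

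A convex nondecreasing function that is constant on $[a,v_t]$ is constant on $[0,v_t]$. So $t$ is redundant whenever $w_t\le v_t$. If $w_t<v_t$, then \eqref{eq:slope} gives $y_t(w)=0$, and Lemma~\ref{l:basic}(b,c) gives $\pi_t(w)=0$. This is~(i).

Now suppose that there is no such~$a_0$, and let $a\in(0,v_t)$. By~\eqref{eq:slope}, $y_t$ is nondecreasing in the $t$-th coordinate. So there are $w\in V$ and $a'\in(a,v_t)$ such that $y_t(b,w_{-t})>y_t(a,w_{-t})$ for all $b\in[a',v_t]$. Adding the inequalities of Lemma~\ref{l:basic}(c) for $(a,b)$ and for $(b,a)$ gives
\[
(\rho_t(b)-\rho_t(a))\,(y_t(b,w_{-t})-y_t(a,w_{-t}))\ge0.
\]
The last sentence of that part excludes $\rho_t(b)=\rho_t(a)$. Hence $\rho_t(b)>\rho_t(a)$ for all $b\in[a',v_t]$.

As $a$ was arbitrary, $L_t=\sup_{0<a<v_t}\rho_t(a)$ is at most $\rho_t(v_t)$, is not attained, and is the limit of $\rho_t(b)$ as $b\uparrow v_t$. This is~(ii).
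\end{proof}

\begin{prop}[No Standoffs]\label{p:none}
If a TFM is FIC in $(T,h)$, then $V$ contains no standoff.
\end{prop}

\begin{proof}
We show that if $v$ is a standoff and $v_j>0$, then $v^\circ=(0,v_{-j})$ is a standoff. Iterating would make the zero profile a standoff, contradicting $W(0)=0$.

Let $\lambda=W(v)>0$. Because $j$ is redundant, $W(v^\circ+ce_j)=\lambda$ for all $c\in[0,v_j]$. Let $P=\{t\ne j:v_t>0\}$. Apply Lemma~\ref{l:dich} at~$v$, and let $Q\subseteq P$ consist of the transactions that are not idle, all of which are responsive. Every transaction outside~$Q$ is redundant at~$v^\circ$, since it is idle or has valuation zero there. It remains to treat~$Q$, which we may assume is nonempty.

\medskip\noindent\emph{Step 1: nearby outcomes with and without $j$ have the same limit.}
Regard $\R^P$ as a coordinate subspace of~$\R^T$. Let $G\subseteq\R^P$ be the set of subgradients at~$v^\circ$ of the restriction of $W$ to~$\R^P$. This set is nonempty and compact. The concave function $d\mapsto\min_{g\in G}d\cdot g$ is differentiable almost everywhere, and the minimizer is unique wherever it is differentiable. So we can fix $d\in(0,\infty)^P$ with a unique minimizer $\bar g\in G$.

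For $c\in[0,v_j)$ and small $\eps>0$, define
\[
w^{c,\eps}=v^\circ+ce_j-\eps d\in V.
\]
We claim that for each fixed~$c$, as $\eps\downarrow0$,
\begin{equation}\label{eq:limit}
y_t(w^{c,\eps})\to\bar g_t\quad(t\in P),
\qquad
\ell(w^{c,\eps})\to v^\circ\cdot\bar g-\lambda.
\end{equation}
The subgradient inequality for~$\bar g$, monotonicity, and the subgradient inequality for $y(w^{c,\eps})$ give, in turn,
\[
\lambda-\eps\,d\cdot\bar g\le W(w^{0,\eps})\le W(w^{c,\eps})
\le\lambda-\eps\,d\cdot y(w^{c,\eps}).
\]
Hence every limit point $y^*$ of the bounded family $y(w^{c,\eps})$ satisfies $d\cdot y^*\le d\cdot\bar g$. By continuity of~$W$, the vector $y^*$ is a subgradient at $v^\circ+ce_j$. Comparing that point with~$v$ gives $\lambda\ge\lambda+(v_j-c)y_j^*$, and so $y_j^*=0$. The restriction of $y^*$ to~$P$ therefore lies in~$G$, and by uniqueness it equals~$\bar g$.

This proves the first half of~\eqref{eq:limit} and shows that $y_j(w^{c,\eps})\to0$. The second half then follows from Lemma~\ref{l:basic}(a).

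\medskip\noindent\emph{Step 2: a lower bound on charges when $j$ competes.}
Fix $t\in Q$ and $a\in(0,v_t)$, and write $w=w^{c,\eps}$. Lemma~\ref{l:basic}(c) with $b=w_t$, together with $\pi_t(a,w_{-t})\ge0$ and~\eqref{eq:slope}, gives
\begin{align*}
\pi_t(w)&\ge\rho_t(a)\bigl(y_t(w)-y_t(a,w_{-t})\bigr)\\
&\ge\rho_t(a)\left(y_t(w)-\frac{W(v_t,w_{-t})-W(a,w_{-t})}{v_t-a}\right).
\end{align*}
Let $\eps\downarrow0$ and then $c\uparrow v_j$. The numerator tends to $W(v)-W(a,v_{-t})$, which is zero because $t$ is redundant at~$v$. Using~\eqref{eq:limit} and then letting $a\uparrow v_t$, we obtain
\begin{equation}\label{eq:lower}
\liminf_{c\uparrow v_j}\ \liminf_{\eps\downarrow0}\ \pi_t(w^{c,\eps})\ge L_t\bar g_t.
\end{equation}

\medskip\noindent\emph{Step 3: an upper bound on charges when $j$ does not compete.}
Again fix $t\in Q$ and $a\in(0,v_t)$, and now write $w=w^{0,\eps}$. Two applications of Lemma~\ref{l:basic}(c) give
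\begin{align*}
\rho_t(w_t)y_t(w)-\pi_t(w)
&\ge\rho_t(w_t)y_t(a,w_{-t})-\pi_t(a,w_{-t})\\
&\ge\bigl(\rho_t(w_t)-\rho_t(a)\bigr)y_t(a,w_{-t}).
\end{align*}
As $\eps\downarrow0$, we have $w_t\uparrow v_t$, and so $\rho_t(w_t)\to L_t>\rho_t(a)$. By~\eqref{eq:slope}, the limit inferior of $y_t(a,w_{-t})$ is at least
\[
\kappa_t(a)=\frac{W(a,v^\circ_{-t})-W(0,v^\circ_{-t})}{a}\ge0.
\]
Consequently,
\begin{equation}\label{eq:upper}
\limsup_{\eps\downarrow0}\ \pi_t(w^{0,\eps})
\le L_t\bar g_t-(L_t-\rho_t(a))\,\kappa_t(a).
\end{equation}

\medskip\noindent\emph{Step 4: the miner's constraint.}
At the profiles $w^{c,\eps}$, the idle transactions of~$P$ and all transactions with valuation zero pay nothing. Lemma~\ref{l:basic}(d) thus reads
\[
\sum_{t\in Q}\pi_t(w^{c,\eps})-\ell(w^{c,\eps})
\le\sum_{t\in Q}\pi_t(w^{0,\eps})-\ell(w^{0,\eps}).
\]
Let $\eps\downarrow0$ and then $c\uparrow v_j$. The losses cancel by~\eqref{eq:limit}. For any choice of $a_t\in(0,v_t)$, the bounds \eqref{eq:lower} and~\eqref{eq:upper} now yield
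\[
\sum_{t\in Q}(L_t-\rho_t(a_t))\,\kappa_t(a_t)\le0.
\]
Every factor $L_t-\rho_t(a_t)$ is positive, so every $\kappa_t(a_t)$ is zero. Letting $a_t\uparrow v_t$ shows that each $t\in Q$ is redundant at~$v^\circ$. Since $W(v^\circ)=\lambda>0$, the profile $v^\circ$ is a standoff.
\end{proof}

\subsection{A Converse to the EIP-1559 Guarantee}

\begin{theorem}[Potential Demand Must Fit]\label{t:main}
If a possibly randomized TFM is FIC in a market $(T,h)$, then its potential demand $\{t\in T:r_t<h_t\}$ is feasible. Conversely, every vector $(r_t)\in[\mu,\infty]^T$ for which this set is feasible is the vector of entry costs of a deterministic TFM that is FIC in $(T,h)$.
\end{theorem}

\begin{proof}
The first statement follows from Lemma~\ref{l:exist} and Proposition~\ref{p:none}.

For the second, use burned posted prices (Definition~\ref{d:posted}) with $\beta$ and $\sigma$ both truthful, so that (A) holds. Under truthful bids, the eligible transactions lie in the potential demand, so all of them are included. Each creator gets utility $s_t(v_t-r_t)^+$, and no bid yields more. This gives~(U). The miner earns zero from every block of real transactions and at most zero from a block with fakes, which gives~(M). Finally, a block has joint utility $\sum_{t\in B}s_t(v_t-r_t)$, which the set of eligible transactions maximizes. This gives~(O).
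\end{proof}

\begin{corollary}[The 1559 Mechanism Is Optimal Market by Market]\label{c:1559}
Fix a capacity~$C$, a base fee~$r$, and a market $(T,h)$. The following are equivalent.
\begin{itemize}
\item[(i)] Some possibly randomized TFM with all entry costs at most $r+\mu$ is FIC in $(T,h)$.
\item[(ii)] Condition~\eqref{eq:fit} holds for every $v\in V$.
\item[(iii)] The 1559 mechanism with base fee~$r$ is FIC in $(T,h)$.
\end{itemize}
\end{corollary}

\begin{proof}
Assume~(i). If $v\in V$ and $v_t\ge r+\mu$, then $r_t<h_t$. So Theorem~\ref{t:main} gives~(ii).

Assume~(ii), and take $\beta_t(a)=\sigma_t(a)=\min\{a,r+\mu\}$. The 1559 mechanism then includes exactly the transactions with $v_t\ge r+\mu$, each at the price $r+\mu$. This outcome is individually rational and maximizes the joint utility. The allocation rule never includes a transaction at a lower price, so (U) holds. The 1559 mechanism is MMIC~\cite[Corollary~5.3]{R21}, so (M) holds. This proves~(iii), which clearly implies~(i).
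\end{proof}

The bound on entry costs in~(i) holds for every TFM that can confirm each transaction, alone and with certainty, at a burn of at most~$r$ per unit of size.

Next, call a transaction \emph{servable} if some block confirms it with positive probability.

\begin{corollary}[Only a Fixed List Can Be Served]\label{c:list}
Suppose that a possibly randomized TFM is FIC in every market with $h\equiv\infty$. This holds, for example, if it is truthful, DSIC, MMIC, and OCA-proof. Then every finite set of servable transactions is feasible. Under a capacity constraint, the servable transactions have total size at most~$C$.
\end{corollary}

\begin{proof}
Let $S$ be a finite set of servable transactions. For each $t\in S$, choose a block with $y_t>0$, and let $T$ consist of all the transactions in these blocks. In the market $(T,\infty)$, every $t\in S$ has a finite entry cost. Theorem~\ref{t:main} shows that $S$ is feasible.
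\end{proof}

\begin{remark}[The Symmetric Case]
Suppose that a weakly symmetric TFM confirms something in some mempool. Placing the same bids on disjoint sets of fresh transactions produces infinitely many servable transactions. With unit sizes and finite blocks, this contradicts Corollary~\ref{c:list}. We thus recover the impossibility for truthful mechanisms in~\cite[Theorem~1.1]{CRS24}.

That theorem also allows $\sigma$ to violate individual rationality, in a model where the dominant strategy is individually rational and coalitions may create fake transactions. Our proof covers this variant too. Define the outcome at~$v$ using the mempool $\{t:v_t>0\}$ with bids $\sigma_t(v_t)$. In Lemma~\ref{l:basic}, part~(a) then holds because the coalition can fake the absent transactions, and (b) is immediate. Part~(c) follows from DSIC and the individual rationality of~$\beta$, and (d) follows by faking~$j$. Section~\ref{ss:none} uses the incentive conditions only through that lemma.
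\end{remark}

\subsection{Deterministic FIC Mechanisms}

For deterministic mechanisms, the absence of standoffs determines the outcome, up to ties.

\begin{theorem}[Burned Posted Prices Are Forced]\label{t:unique}
Let a deterministic TFM be FIC in $(T,h)$, and let $v\in V$. Under the bids $\sigma(v)$, transaction~$t$ is confirmed if $v_t>r_t$ and is not confirmed if $v_t<r_t$. It is charged $s_tr_t$ if confirmed and nothing otherwise. The miner's utility is zero.
\end{theorem}

\begin{proof}
Here $y_t\in\{0,s_t\}$ for every block, and so $W(ae_t)=s_t(a-r_t)^+$ for $a\ge0$. We first show that, for all $v\in V$ and $t\in T$,
\begin{equation}\label{eq:marginal}
v_ty_t(v)-\pi_t(v)\ge W(v)-W(0,v_{-t}).
\end{equation}
If the right-hand side is zero, this is individual rationality. Otherwise, by~\eqref{eq:slope}, the function $y_t(\cdot,v_{-t})$ equals $0$ below some threshold $\theta\in[0,v_t)$ and $s_t$ above it, and the right-hand side is $s_t(v_t-\theta)$. For $a\in(\theta,v_t]$, Lemma~\ref{l:basic}(c) and individual rationality give $\pi_t(v)\le\pi_t(a,v_{-t})\le s_ta$. Letting $a\downarrow\theta$ proves~\eqref{eq:marginal}.

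The miner's utility is nonnegative, since the empty block is available. Summing~\eqref{eq:marginal} therefore gives $W(v)\ge\sum_t(W(v)-W(0,v_{-t}))$. If $v$ has $m\ge2$ positive coordinates, this says that
\[
(m-1)W(v)\le\sum_{t\,:\,v_t>0}W(0,v_{-t}).
\]
By induction on~$m$, for all $v\in V$,
\begin{equation}\label{eq:add}
W(v)\le\sum_{t\in T}s_t(v_t-r_t)^+.
\end{equation}

We next show that equality holds. For $S\subseteq D$, let $\Lambda(S)\in[0,\infty]$ be the infimum of the losses of the $T$-blocks that confirm every member of~$S$. It suffices to prove that $\Lambda(S)\le\sum_{t\in S}s_tr_t$, since we can then take $S=\{t:v_t>r_t\}$.

This bound holds when $|S|\le1$. Suppose that $S$ is a minimal counterexample, with $m=|S|\ge2$. Set $w_t=r_t+\eps/s_t$ for $t\in S$ and $w_t=0$ otherwise, where $\eps>0$ is small enough that $w\in V$ and $m\eps<\Lambda(S)-\sum_{t\in S}s_tr_t$. Minimality and~\eqref{eq:add} give $W(0,w_{-t})=(m-1)\eps$ for every $t\in S$. A block that confirms all of~$S$ has negative joint utility at~$w$. A block that fails to confirm some $t\in S$ has joint utility at most $W(0,w_{-t})$. Hence $W(w)=(m-1)\eps$ and $w$ is a standoff, contradicting Proposition~\ref{p:none}.

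With equality in~\eqref{eq:add} throughout~$V$, the claims about confirmation follow from~\eqref{eq:slope}. By~\eqref{eq:marginal}, a confirmed transaction is charged at most $s_tr_t$ and an unconfirmed one is charged nothing. By Lemma~\ref{l:basic}(a), the loss equals the sum of $s_tr_t$ over the confirmed transactions. Because the miner's utility is nonnegative, each charge must meet its bound, and that utility is zero.
\end{proof}

In particular, suppose that all entry costs equal $r+\mu$. Then, up to ties, a deterministic FIC mechanism under~$\sigma$ confirms and charges exactly as the uncongested 1559 mechanism does.

\subsection{The Assumptions Are Needed}\label{ss:assumptions}

Without alignment, the three guarantees are compatible with arbitrary congestion. This was first shown in~\cite{CRS24}. We record a version with arbitrary sizes, base fee, and marginal cost.

\begin{prop}[Unaligned Strategies]
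The two-lane mechanism is DSIC, MMIC, and OCA-proof, and all its entry costs equal $p=r+\mu$.
\end{prop}

\begin{proof}
Let $\beta(a)=\sigma(a)=a$ for $a<p$. For $a\ge p$, let $\beta(a)=p+1$ and $\sigma(a)=p+(a-p)/(1+a-p)$.

Inclusion always costs $p$ per unit of size, so $\beta$ is optimal when $a<p$. When $a\ge p$, a creator can do no better than to be included. Suppose that its first-lane bid is rejected. Then the scan selects the same set whatever it bids, and its transaction cannot feasibly be added to that set. So $\beta$ is dominant.

The miner earns zero from real transactions and at most zero with fakes, so the mechanism is MMIC. Under the individually rational strategy~$\sigma$, the first lane is empty and the second-lane objective is the joint utility $\sum_t s_t(v_t-p)$. So the mechanism is OCA-proof. The loss of a block is $p$ times its size, which gives the entry costs.
\end{proof}

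The remaining two examples have unit sizes and $\mu=0$.

\begin{example}[Transactions That Cannot Be Faked]
Suppose that only three registered transactions are valid, that the miner cannot fake them, and that a block holds two. Include the two highest bids, confirm the higher, and have it pay the lower bid to the miner. A lone bid is confirmed for free. Truthful bidding is dominant and maximizes the joint utility, and the miner's best choice is the two highest bids. Yet the three servable transactions do not fit in one block.
\end{example}

\begin{example}[Unconfirmed Transactions That Take No Space]\label{ex:space}
Number the possible transactions $1,2,\ldots$, and suppose that a block may include any finite number of them but confirm only one. Include the whole mempool. The protocol draws the index~$t$ with probability $2^{-t}$ and confirms $t$, for free, if it was included. Truthful bidding satisfies all three guarantees, and every transaction is servable.
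\end{example}

\section{Discussion}\label{s:disc}

\paragraph{The exception for demand spikes.}
Within our model and with aligned strategies, the range of markets in which the 1559 mechanism has all three guarantees cannot be enlarged without raising some entry cost. Lotteries, reserved space, sender-dependent rules, and burns that grow with the block size are all covered by Corollary~\ref{c:1559}. A designer who wants the three guarantees exactly must therefore keep entry costs high enough for demand to fit, which is the job of the base fee update rule.

\paragraph{Randomized mechanisms.}
Theorem~\ref{t:main} determines the entry costs that randomized FIC mechanisms can have, but Theorem~\ref{t:unique} describes outcomes only for deterministic ones. A full description of the randomized case is open. Example~\ref{ex:space} shows that a different statement is needed when the protocol randomizes over all submitted bids and only confirmations are limited, as in the randomized model of~\cite{GY24}.

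\paragraph{Discrete valuations and approximate guarantees.}
Our proofs use a continuum of valuations and exact incentive constraints. They show that some constraint fails in every market whose potential demand is infeasible, but they do not bound the size of the failure. It would be useful to have a market-by-market bound, and to know what survives when valuations lie on a grid.

\begin{thebibliography}{10}

\bibitem{CRS24}
H.~Chung, T.~Roughgarden, and E.~Shi.
Collusion-resilience in transaction fee mechanism design.
In \emph{EC}, 2024. arXiv:2402.09321.

\bibitem{CS23}
H.~Chung and E.~Shi.
Foundations of transaction fee mechanism design.
In \emph{SODA}, 2023. arXiv:2111.03151.

\bibitem{G25}
Y.~Gafni.
A small collusion is all you need.
arXiv:2510.05986, 2025.

\bibitem{GY24}
Y.~Gafni and A.~Yaish.
Barriers to collusion-resistant transaction fee mechanisms.
In \emph{EC}, 2024. arXiv:2402.08564.

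\bibitem{GTW26}
A.~Ganesh, C.~Thomas, and S.~M. Weinberg.
Characterizing off-chain influence proof transaction fee mechanisms.
In \emph{ITCS}, 2026. arXiv:2512.02354.

\bibitem{KKM29}
B.~Knaster, C.~Kuratowski, and S.~Mazurkiewicz.
Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe.
\emph{Fundamenta Mathematicae}, 14:132--137, 1929.

\bibitem{Roc70}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{R21}
T.~Roughgarden.
Transaction fee mechanism design.
In \emph{EC}, 2021. Full version: arXiv:2106.01340.

\bibitem{S24}
H.~Shinozaki.
Shill-proof rules in object allocation problems with money.
Discussion Paper HIAS-E-137, Hitotsubashi University, 2024.

\bibitem{ZPW26}
F.~Zhang, E.~Park, and K.~Wu.
Beyond incentive compatibility: Rational harm-proof transaction fee mechanisms.
arXiv:2609.32005, 2026.

\end{thebibliography}

\end{document}
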